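# EXACT RANDOM VARIATE GENERATION FROM THE REAL LAPLACE TRANSFORM FOR SELF-DECOMPOSABLE LAWS WITHOUT NEGATIVE JUMPS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give one exact generator for all nondegenerate self-decomposable laws without negative jumps. It works in exact real arithmetic and sees the law only through the Laplace transform and its first three derivatives at positive real points. Apart from searches that locate the root of a monotone equation to within a factor of two, its expected time is bounded by an absolute constant. For each such law with a finite moment of some positive order, we obtain a generator for the exponentially tilted laws that is uniformly fast in the tilting parameter $\lambda\ge0$. If the Lévy density is merely assumed to be nonincreasing, then no exact algorithm has a uniformly bounded expected number of evaluations, even when the scale is known.

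KEYWORDS AND PHRASES. Random variate generation. Laplace transform. Self-decomposable distribution. Exponential tilting. Rejection method. Series method. Expected time analysis. Lower bounds.

## Introduction

A self-decomposable random variable $X$ without negative jumps has Laplace transform $\mathbf E\{e^{-zX}\}=e^{-\Phi(z)}$, $\Re z\ge0$, with

$$\Phi(z)=\gamma z-\frac{\sigma^2z^2}{2}+\int_0^\infty\left(1-e^{-zy}-zy1_{[y\le1]}\right)\frac{k(y)}{y}\,dy, \tag{1}$$

where $k\ge0$ is nonincreasing and $\int\min(1,y^2)k(y)\,dy/y<\infty$ (Sato, 1999). We write $\mathcal L_+$ for the class of nondegenerate laws of this form. It contains every nondegenerate self-decomposable law on the positive halfline, such as the generalized gamma convolutions (Bondesson, 1992) and the Vervaat perpetuities. It also contains the totally right-skewed stable and tempered stable laws of every index.

Devroye (2009) found a uniformly fast generator for one family in $\mathcal L_+$, the exponentially tilted unilateral stable laws. Their Laplace transform is elementary, but he had to work from Zolotarev's integral instead, since no generic way of generating from a Laplace transform was available. He proposed the development of such generators as a project. He also asked for methods of exponential tilting whose cost does not grow with the tilt. In this paper we solve the first problem for $\mathcal L_+$, and the second for all its members that have a finite moment of some positive order.

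The law is given by a black box that returns $\Phi(s),\Phi'(s),\Phi''(s),\Phi'''(s)$ for any real $s>0$. A call takes one time unit. So do exact arithmetic operations, comparisons, floor, exp, log, and the generation of a uniform random variate. Let $E$ be exponential with mean one, and let $S$ solve

$$\Phi(S)-S\Phi'(S)=E. \tag{2}$$

We show that $\Phi'(S)+1/S$ can serve as a proposal in the rejection method, with rejection constant $4e$ throughout $\mathcal L_+$ (Theorem 1). The acceptance test involves the unknown density, which may be unbounded and need not be smooth. Our main result, Theorem 3, is that this test can be decided exactly in expected time bounded by an absolute constant. The only other cost is that of locating $S$ to within a factor of two, which is doubly logarithmic in the factor by which an initial guess is off. Theorem 4 treats tilting. Theorem 5 shows that no uniform bound is possible if only the Lévy density $k(y)/y$ is assumed to be nonincreasing.

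The usual approach to a given Laplace transform is numerical inversion (Ridout, 2009), which is approximate. The exact methods of Devroye (1981, 1986a) and Barabesi and Pratelli (2015) use the characteristic function, together with integrability conditions and bounds supplied by the user. Closest to our setting is Devroye (1989), who starts from moments (those of $e^{-X}$ are real values of the transform), but needs additional information to control a series remainder. Chi (2012) and Dassios, Qu and Lim (2019) cover broad families by working with the Lévy density or the jumps. For tempered stable laws, see also Hofert (2011), Qu, Dassios and Zhao (2021), and Grabchak (2026). The last paper handles indices in $[1,2)$, with a rejection constant that is unbounded in the tilt. We know of no earlier exact method for all of $\mathcal L_+$ that is based on the transform alone.

Several ingredients are classical. Deciding a test by converging bounds is the series method (Devroye, 1986b, section IV.5). Evaluating a density after tilting is the saddlepoint idea (Daniels, 1954), and the left side of (2) is the function used by Jain and Pruitt (1987) for lower tails of subordinators. Our kernels are of the Jackson and de la Vallée Poussin type.

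Ours is a complexity result. The algorithm contains two absolute constants, $c_0$ and $C_0$, which can be extracted from the proofs but which we have not evaluated. Like every inversion from the real axis, it involves heavy cancellation, and we make no claim about floating point implementations.

Throughout, $a\lesssim b$ means $a\le Cb$, where $C$ denotes an absolute constant that may change from line to line.

## Self-decomposable laws without negative jumps

Write $k(y)=\Pi((y,\infty))$ for a measure $\Pi$ on $(0,\infty)$, and set $R(dy)=2\sigma^2\delta_0(dy)+y^2\Pi(dy)$. The black box gives us the four functions

$$m(s)=\Phi'(s),\quad \kappa(s)=-s^2\Phi''(s),\quad \rho(s)=\frac{\kappa'(s)}s,\quad H(s)=\Phi(s)-s\Phi'(s).$$

Let $\eta(w)=1-(1+w)e^{-w}$. Differentiating (1), we obtain for $\Re z>0$ and $s>0$,

$$\kappa(z)=\sigma^2z^2+\int\eta(zy)\,\Pi(dy),\qquad \rho(z)=\int e^{-zy}R(dy),\qquad H(s)=\int_0^s\frac{\kappa(u)}u\,du. \tag{3}$$

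Here $H(0+)=0$ because $\Phi$ is concave and $\Phi(0+)=0$. For $w\ge0$ we have $\min(1,w^2)\lesssim\eta(w)\le\min(1,w^2)$. On $(0,\infty)$, $\kappa$ is positive and increasing, while $\kappa(s)/s^2$ and $\rho$ are nonincreasing. Thus $H$ increases from $0$ to $\infty$, and

$$\kappa(2s)\le4\kappa(s),\qquad H(2s)\le4H(s),\qquad s^2\rho(s)\le2\kappa(s)\le4H(s). \tag{4}$$

Every nondegenerate self-decomposable law is absolutely continuous and unimodal (Yamazato, 1978; Sato, 1999, Theorems 27.13 and 53.1). Let $f$ be the right-continuous density of $X$. The tilted variable $X_s$ has density $e^{\Phi(s)-sx}f(x)$. Its law is again in $\mathcal L_+$, as $k(y)$ is replaced by $e^{-sy}k(y)$. Let $q_s$ be the corresponding density of

$$Y_s\stackrel{\rm def}{=}s\,(X_s-m(s)),$$

which has mean zero and variance $\kappa(s)$.

## A universal dominating curve

The solution $S$ of (2) has density $\kappa(s)e^{-H(s)}/s$. Set $x(s)=m(s)+1/s$.

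THEOREM 1. *For every law in $\mathcal L_+$ and every $s>0$,*

$$q_s(1)\le\frac{4\kappa(s)}{1+\kappa(s)}.$$

*Given $S$, let $V$ be uniform on $[0,4\kappa(S)/(1+\kappa(S))]$. Then the event $[V\le q_S(1)]$ has probability $1/(4e)$, and conditional on it, $x(S)$ is distributed as $X$.*

PROOF. We first show that $q_s$ is nonincreasing on $(0,\infty)$; compare Sato and Yamazato (1978) on the location of the mode. Add an independent centered normal variable to $Y_s$. The sum has a smooth unimodal density $p$ and mean zero. Let $\tilde\sigma,\tilde k$ be its parameters in (1). Differentiating its characteristic function and inverting gives

$$xp(x)=-\tilde\sigma^2p'(x)+\int_0^\infty\tilde k(y)\,(p(x-y)-p(x))\,dy.$$

At a mode the right side is at most zero, so the mode is at most zero. The distribution function is therefore concave on $[0,\infty)$, and this persists as the added variance tends to zero.

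By monotonicity, $q_s(1)\le\int_0^1q_s\le1$ and $q_s(1)/3\le\int_0^1y^2q_s(y)\,dy\le\kappa(s)$. Since $\min(1,3\kappa)\le4\kappa/(1+\kappa)$, the inequality follows.

The function $x(s)$ decreases from $\infty$ to $m(\infty)\ge-\infty$, with $|x'(s)|=(1+\kappa(s))/s^2$. For $x<m(\infty)$ we have $\mathbf P\{X\le x\}\le e^{sx-\Phi(s)}\to0$ as $s\to\infty$. Thus $x^{-1}(X)$ is almost surely defined, and its density is

$$f(x(s))\,|x'(s)|=e\,(1+\kappa(s))\,q_s(1)\,\frac{e^{-H(s)}}s.$$

This is $4e$ times the density of $S$ times the conditional probability of acceptance. $\square$

## Generating the saddlepoint

We do not need to solve (2) exactly. Let $s_0(E)>0$ be any initial guess computable in constant time, for example $s_0\equiv1$. The inversion-rejection method (Devroye, 1986b) takes the following form.

```
generate E exponential
find the integer i with H(2^i) ≤ E < H(2^(i+1)), starting at
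    ⌊log₂ s₀(E)⌋, doubling the step and then bisecting
repeat generate U, U' uniformly on [0,1]
       set S ← 2^(i+U)
until  U' κ(2^(i+1)) exp(−H(2^i)) ≤ κ(S) exp(−H(S))
return S
```

The interval $[2^i,2^{i+1})$ is selected with the correct probability, and the loop produces the correct conditional law. By (4), the expected number of iterations is

$$\sum_i\kappa(2^{i+1})e^{-H(2^i)}\log2\le\int_0^\infty4\kappa(s)e^{-H(s)/4}\frac{ds}s=16.$$

The expected time is therefore at most an absolute constant times

$$\mathcal S\stackrel{\rm def}{=}\mathbf E\left\{\log\left(2+\left|\log\frac{H^{-1}(E)}{s_0(E)}\right|\right)\right\}. \tag{5}$$

## Bounds on the acceptance probability

In this section and the next, $s$ is fixed. We replace $X$ by $s(X-m(s))$, whose exponent $u\mapsto\Phi(su)-su\,m(s)$ is available from the black box. We may thus assume that $s=1$ and $m(1)=0$. Write

$$Y=Y_1,\quad q=q_1,\quad v=\kappa(1),\quad\rho_1=\rho(1).$$

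The notation $a\preceq b$ means $a\le(2+v)^Cb$. Such factors will be harmless, because $\kappa(S)\le2H(S)$ and $H(S)$ is exponential. For real $t$, put $r=\max(1,|t|)$.

LEMMA 1. *There is an absolute constant $c_0\in(0,1)$ such that $|\mathbf E\{e^{-itY}\}|\le e^{-c_0(H(r)-H(1))}$.*

PROOF. We may take $t\ge1$. Minus the logarithm of the left side is

$$\frac{\sigma^2t^2}2+\int\Pi(dy)\int_0^y(1-\cos tx)\,e^{-x}\frac{dx}x.$$

With $y'=\min(y,1)$, the inner integral is at least

$$\frac1e\int_0^{ty'}(1-\cos x)\frac{dx}x\gtrsim\int_0^{ty'}\min(1,x^2)\frac{dx}x\ge\int_1^t\eta(uy)\frac{du}u.$$

Now use (3). $\square$

Set $K=20/c_0$ and $\delta=1/(8K)$. Let $j_*$ be the least integer $j\ge0$ with $\kappa(2^j)\ge K$, or $\infty$ if there is none. Let $t_*=2^{j_*}$ and $c=m(t_*)$. Define

$$Q(u)=e^{-\delta(H(u)-H(1))},\qquad\beta(u)=\int_1^\infty\min(1,\kappa(uw))\,w^{-3/2}\,dw.$$

If $t_*>1$, then $\kappa\le4K$ up to $t_*$. Hence, in all cases,

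$$0\le m(u)-c\le\frac{4K}u,\qquad Q(u')\le Q(u)\le Q(u')\sqrt{u'/u}\qquad(1\le u\le u'\le t_*). \tag{6}$$

The function $\beta$ is nondecreasing and $\beta(u)/\sqrt u$ is nonincreasing. Since $\kappa(u)\le\kappa(uw)\le w^2\kappa(u)$ for $w\ge1$,

$$\min(1,\kappa(u))\le\beta(u)\lesssim\min(1,\kappa(u))^{1/4}. \tag{7}$$

The test proceeds by levels $n=0,1,2,\ldots$. At level $n$ we set

$$T=2^n,\qquad\ell=\min(n,j_*),\qquad\tau=2^\ell,\qquad\omega=\tau/T.$$

For odd $M$, let $D_M$ be the polynomial determined by

$$D_M(\sin\theta)=\frac{\sin M\theta}{\sin\theta}=\sum_{|j|\le(M-1)/2}e^{2ij\theta}.$$

In terms of the Chebyshev polynomial, $D_M(w)=(-1)^{(M-1)/2}\,\mathrm{Ch}_M(w)/w$.

*The estimate.* Let $d=-m(1+108T)\ge0$ and $\Lambda=6(1+d)$, and let $N$ be the odd integer in $[\Lambda T,\Lambda T+2)$. Define

$$P=D_{7N}\left(\frac{D_N}N\right)^6,\qquad \mathcal K(y)=\frac{(1-w)P(w)}{\pi\Lambda}\ \text{ with }\ w=1-e^{(1-y)/\Lambda},$$

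$$\tilde q_n=\mathbf E\{Y^2\mathcal K(Y)\}. \tag{8}$$

*The error bound.* Let $\xi=1-m(\tau)$ and $\Gamma=2+8K$, so that $1\le\xi\le\Gamma/2$. For $0\le j\le\ell$ and $M=2^{j+1}+1$, define

$$b_j(y)=\left(\frac{D_M(1-e^{(\xi-y)/\Gamma})}M\right)^2,\qquad B_j=\int b_j(y)\,e^{-y}R(dy).$$

On $[-1,1]$ we have $|D_M(w)|\le\min(M,1/|w|)$, and $D_M(w)\ge2M/\pi$ when $|w|\le1/M$. Therefore

$$1_{[|y-\xi|\le2^{-j}]}\lesssim b_j(y)\lesssim(1+2^j|y-\xi|)^{-2}+4^{-j},\qquad y\ge0. \tag{9}$$

So $B_j$ measures the mass of $R$ near $\xi$, which is the main source of roughness of $q$ near $1$. Next, let

$$\beta_\ell=2^{-\ell/2}+\sum_{i=0}^\ell2^{-i/2}\min(1,\kappa(2^{\ell+i})).$$

By (4), $\beta(\tau)\lesssim\beta_\ell\lesssim\beta(\tau)+2^{-\ell/2}$. Finally, set

$$\Theta_\ell=\frac v{\tau^2}+Q(\tau)\left(\frac{\rho_1}\tau+\sum_{j=0}^\ell\left(4^{j-\ell}+\beta_\ell2^{j-\ell}\right)B_j\right). \tag{10}$$

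THEOREM 2. *There is an absolute constant $C_0$ such that for every law in $\mathcal L_+$, every $s>0$ and every $n\ge0$,*

$$|q(1)-\tilde q_n|\le\varepsilon_n\stackrel{\rm def}{=}(2+v)^{C_0}\omega^3\Theta_\ell.$$

*Both $\tilde q_n$ and $\varepsilon_n$ can be computed from the black box in time $\preceq\tau/\omega^2$.*

## The details of the error bound worked out

Fourier transforms are $\hat h(t)=\int e^{-itu}h(u)\,du$. Put

$$z=1+it,\qquad J=\max(1,r/t_*),\qquad\psi(t)=\mathbf E\{e^{-it(Y-c)}\},\qquad a=\Phi'(z)-c.$$

Then $\psi'=-ia\psi$. By Lemma 1 and the definition of $t_*$,

$$|\psi(t)|\le Q(r\wedge t_*)J^{-20},\qquad\kappa(r)\preceq J^2. \tag{11}$$

We will repeatedly use the estimate

$$\int\min(1,r/T)^3\,r^{-1-\mu}\,Q(r\wedge t_*)J^{-8}\,dt\lesssim\omega^3Q(\tau)\tau^{-\mu},\qquad\mu\in\{1/2,1,2\}. \tag{12}$$

To see this, use $Q(r)\le Q(\tau)\sqrt{\tau/r}$ for $r\le\tau$. For $r>\tau$, the integrand is at most $Q(\tau)r^{-1-\mu}$ if $\tau=T$, and at most $Q(\tau)T^{-3}r^{2-\mu}(\tau/r)^8$ if $\tau=t_*$. The same argument gives (12) for $\mu=0$, provided that $\tau=t_*$ or that the integral is restricted to $r\le2T$.

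We first isolate the rough part of the density. Let $e_+(u)=e^{-u}1_{[u>0]}$, $F(u)=\mathbf E\{e_+(u-Y+c)\}$ and $R_1(dy)=ye^{-y}R(dy)$. Note that $F$ is continuous, $0\le F\le1$, and $\hat F=\psi/z$.

LEMMA 2. *We have $|a|\preceq J^3\beta(r)/r$. Furthermore, $(y-c)^4q(y)=g(y-c)$ for all $y>0$, where $g=G-F*R_1$, $G$ is continuous, and*

$$|\hat G(t)|\preceq\left(\frac v{r^4}+\frac{\rho_1}{r^2}\right)Q(r\wedge t_*)J^{-8}.$$

*Also, $\sup|g|\preceq v$.*

PROOF. By (1),

$$\Phi'(z)-m(r)=\sigma^2(r-z)+\int\Pi(dy)\int_0^y(e^{-zx}-e^{-rx})\,dx.$$

The inner integral is $\lesssim\min(ry^2,1/r)$ in modulus, so $|\Phi'(z)-m(r)|\lesssim\kappa(r)/r$. If $r\le t_*$, then $\kappa(r)\preceq\beta(r)$ and $m(r)-c=\int_r^{t_*}\kappa(u)u^{-2}du\lesssim\beta(r)/r$. If $r>t_*$, then $\beta(r)=2$ and $|m(r)-c|\le\kappa(r)/t_*\preceq J^3/r$. This proves the first claim.

Put $A=v+\rho_1r^2$. Since $\kappa'(z)=z\rho(z)$ and $|\rho|\le\rho_1$ on $\Re z\ge1$, we have $\kappa(r)\le A$ and $|\kappa(z)|\lesssim A$. We need one more bound. Use $|\eta(zy)|\le|zy|^2$ for $y\le1/r$ and $|\eta(zy)|\le2+|z|ye^{-y}$ otherwise. By the Cauchy-Schwarz inequality,

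$$|\kappa(z)|\lesssim\kappa(r)+r\int_{y>1/r}ye^{-y}\,\Pi(dy)\lesssim\kappa(r)+r\sqrt{\rho_1\kappa(r)}.$$

Hence $|\kappa(z)|^2\lesssim\kappa(r)A\preceq J^2A$.

Four differentiations show that $u^4q(c+u)$ has Fourier transform

$$\left(a^4+6a^2k_2+3k_2^2+4ak_3+k_4\right)\psi,$$

where

$$k_2=\frac{\kappa(z)}{z^2},\qquad k_3=\frac{2\kappa(z)}{z^3}-\frac{\rho(z)}z,\qquad k_4=\frac{6\kappa(z)}{z^4}-\frac{3\rho(z)}{z^2}+\frac{\rho'(z)}z.$$

The term $\rho'(z)\psi/z$ is the transform of $-F*R_1$. Every other term in the parentheses is $\preceq J^{12}A/r^4$. Indeed, $|a|^4\preceq J^{12}\kappa(r)/r^4$ by (7), $|k_2|^2\preceq J^2A/r^4$, $|a^2k_2|\le|a|^4+|k_2|^2$, and $|ak_3|\preceq J^3A/r^4$. With (11), this gives the bound on $\hat G$.

The identity holds almost everywhere by Fourier inversion, and then for all $y>0$ by right-continuity. The last claim follows from $\rho_1\le2v$ and $\int y^3e^{-y}\Pi(dy)\lesssim v$. $\square$

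Fix a smooth even function $\chi$ that equals $1$ on $[-1,1]$ and $0$ off $[-2,2]$. For a bounded function $h$, let $h^\flat$ be its convolution with the kernel whose transform is $\chi(t/T)$, and let $h^\sharp=h-h^\flat$.

LEMMA 3. *For $|y-1|\le1/2$,*

$$|g^\sharp(y-c)|+T^{-3}|(g^\flat)'''(y-c)|\preceq\omega^3\Theta_\ell\,(1+T|y-1|)^2.$$

PROOF. The contribution of $G$ is $\lesssim\int\min(1,r/T)^3|\hat G|\,dt\preceq\omega^3\Theta_\ell$, by Lemma 2 and (12). For $F$, we claim that for all $u$,

$$|F^\sharp(u)|+T^{-3}|(F^\flat)'''(u)|\preceq\omega^3Q(\tau)W(u),\qquad W(u)\stackrel{\rm def}{=}\frac1{(1+\tau|u|)^2}+\frac{\beta(\tau)}{1+\tau|u|}. \tag{13}$$

Up to a factor $2\pi$, both terms on the left have the form $|I(u)|$, where $I(u)=\int h(t)\psi(t)e^{itu}dt$ and $h$ is either $(1-\chi(t/T))/z$ or $(it/T)^3\chi(t/T)/z$. These integrals converge absolutely, because $|\psi|\le r^{-c_0v}$ by Lemma 1. In both cases,

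$$|h^{(j)}(t)|\lesssim\min(1,r/T)^3\,r^{-1-j},\qquad j=0,1,2.$$

Integrate by parts, and do so once more in the term containing $h'$. This yields

$$|I(u)|\le\frac1{u^2}\int\left(|h''\psi|+|h'\psi'|\right)dt+\frac1{|u|}\int|h\psi'|\,dt.$$

By Lemma 2 and (12), the first integral is $\preceq\omega^3Q(\tau)/\tau^2$. As $\beta(r)\le\beta(\tau)(1+\sqrt{r/\tau})$, the second is $\preceq\omega^3Q(\tau)\beta(\tau)/\tau$. This proves (13) for $|u|\ge1/\tau$.

For $|u|<1/\tau$, (13) follows from (12) with $\mu=0$, except for $F^\sharp$ when $\tau=T$. In that case we use positivity. We have $|e_+^\sharp|\lesssim1$, and $u^2|e_+^\sharp(u)|\lesssim\int|h''|\lesssim T^{-2}$ with the first choice of $h$. Therefore, by (6) and (11),

$$|F^\sharp(u)|\lesssim\mathbf E\left\{\frac1{1+T^2(u-Y+c)^2}\right\}\le\frac1{2T}\int e^{-|t|/T}|\psi(t)|\,dt\lesssim Q(T).$$

This completes the proof of (13).

Now take $u=y-c$. By (6), $|u|\lesssim1$ and $|u-\xi|\le|y-1|+4K/\tau$. Since $|x|W(x)\le3/\tau$, we have for $x\ge0$,

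$$xW(u-x)\lesssim W(u-x)+\frac1\tau\lesssim(1+\tau|y-1|)^2\,W(\xi-x)+\frac1\tau.$$

Splitting the range of $|\xi-x|$ at powers of two and using (9) gives

$$W(\xi-x)\lesssim\frac1\tau+\sum_{j=0}^\ell\left(4^{j-\ell}+\beta_\ell2^{j-\ell}\right)b_j(x).$$

Integrate these inequalities against $e^{-x}R(dx)$. By (13) and (10), the contribution of $F*R_1$ obeys the stated bound. $\square$

PROOF OF THEOREM 2. We begin with two properties of the kernel. On $[-1,1]$, $|P(w)|\lesssim N(1+N|w|)^{-7}$. Hence

$$|\mathcal K(y)|\lesssim T\,\bigl(1+T\min(1,|y-1|)\bigr)^{-7}\qquad\text{when }w\ge-1. \tag{14}$$

Secondly, if $h$ is supported in $[1/2,3/2]$, and $h$ and its first six derivatives are $\lesssim1$, then

$$\left|\int\mathcal K(y)h(y)\,dy-h(1)\right|\lesssim T^{-6}. \tag{15}$$

Indeed, with $w=\sin\theta$ the integral becomes $\pi^{-1}\int_{-\pi/2}^{\pi/2}P(\sin\theta)\,h(y(\theta))\cos\theta\,d\theta$. The coefficients of $(D_N/N)^6$ in the basis $e^{2ij\theta}$ form a probability vector on $|j|\le3(N-1)$. So the coefficients of $P$ equal one for $|j|\le N/2$, and $P$ reproduces the value at $0$ of any combination of these exponentials.

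The function $h(y(\theta))\cos\theta$ vanishes near $\pm\pi/2$ and has sixth derivative $\lesssim\Lambda^6$. By Jackson's theorem (DeVore and Lorentz, 1993, chapter 7), it is uniformly within $C(\Lambda/N)^6\le CT^{-6}$ of such a combination. As $\int|P(\sin\theta)|\,d\theta\lesssim1$, (15) follows.

Fix a smooth $\zeta$ with values in $[0,1]$, supported in $[1/2,3/2]$ and equal to one on $[3/4,5/4]$. We split (8) into three parts.

*The part where $w<-1$.* Put $\lambda=54T$. Here $|\mathrm{Ch}_M(w)|\le(2|w|)^M\le(1-w)^{2M}$, so

$$|\mathcal K(y)|\le(1-w)^{27N}\le e^{\lambda(1-y)}\le2^{-\lambda\Lambda}e^{2\lambda(1-y)}.$$

For $u\ge0$,

$$\mathbf E\{Y^2e^{-uY}\}=e^{\Phi(1)-\Phi(1+u)}\left(m(1+u)^2-\Phi''(1+u)\right). \tag{16}$$

Take $u=2\lambda$. We have $-\Phi''\le v$ on $[1,\infty)$, and thus $d\le2\lambda v$. By the choice of $\Lambda$, this part is in modulus at most

$$2^{-\lambda\Lambda}e^{2\lambda(1+d)}(4\lambda^2v^2+v)\le e^{-2\lambda}(4\lambda^2v^2+v)\preceq vT^{-6}.$$

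*The part where $w\ge-1$, weighted by $1-\zeta$.* By (14), this is $\lesssim T^{-6}\mathbf E\{Y^2\}=vT^{-6}$.

*The part weighted by $\zeta$.* This equals $\int\mathcal K(y)h(y)g(y-c)\,dy$, where $h(y)=\zeta(y)y^2/(y-c)^4$. Since $-4K\le c\le0$, (15) applies to $h(y)(y-1)^j$ for $j=0,1,2$. Also, $h(1)g(1-c)=q(1)$.

Let $p(y)$ be the quadratic Taylor polynomial of $g^\flat(y-c)$ at $y=1$. Its coefficients are $\lesssim T^2\sup|g|\preceq T^2v$. By (15),

$$\left|\int\mathcal Khp-h(1)p(1)\right|\preceq vT^{-4}.$$

By Lemma 3, $|g(y-c)-p(y)|\preceq\omega^3\Theta_\ell(1+T|y-1|)^5$ on $[1/2,3/2]$. In view of (14), replacing $p(y)$ by $g(y-c)$ in both terms above costs $\preceq\omega^3\Theta_\ell$. Since $vT^{-4}\le\omega^3v/\tau^2$, the error bound is proved.

It remains to count operations. We have $\kappa(u)\preceq\max(1,u/\tau)^2$, so $d=\int_1^{1+108T}\kappa(u)u^{-2}du\preceq1/\omega$ and $N\preceq\tau/\omega^2$. The coefficients of $\mathrm{Ch}_M(1-x)=\sum_jc_jx^j$ start at one and satisfy

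$$c_{j+1}=-c_j\,\frac{M^2-j^2}{(j+1)(2j+1)}.$$

By the product formula for Chebyshev polynomials, $N^6w^7P(w)$ is, up to sign, a fixed linear combination of the $\mathrm{Ch}_{jN}(w)$ with $j\le13$. Division by $w=1-x$ amounts to taking partial sums of coefficients. Thus $\mathcal K$ can be expanded in powers of $x=e^{(1-y)/\Lambda}$ in time $O(N)$, and (16) gives $\tilde q_n$ with $O(N)$ calls.

Similarly, $B_j$ is obtained in time $O(2^j)$ from the values $\rho(1+i/\Gamma)$, $0\le i\le2^{j+2}$. The remaining quantities, including $\ell$, take time $O(n+1)$. The number $c$ occurs only in the analysis. $\square$

## Expected time analysis

The algorithm is now clear. Generate $S$ and $V$ as in Theorem 1, and increase $n$ until $|V-\tilde q_n|>\varepsilon_n$. If $V<\tilde q_n$, return $x(S)$. Otherwise, start again.

THEOREM 3. *For every law in $\mathcal L_+$ given by the black box, the algorithm halts almost surely and returns a random variate with exactly that law. The expected number of proposals is $4e$. The expected time spent outside the searches for $i$ is bounded by an absolute constant. The expected total time is $\lesssim\mathcal S$, where $\mathcal S$ is defined in (5).*

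PROOF. By Theorems 1 and 2 and Wald's identity, it suffices to show that the expected time of one test is $\lesssim1$.

Given $S=s$, level $n+1$ is reached only if $|V-q_s(1)|\le2\varepsilon_n$. This has probability at most $\varepsilon_n(1+v)/v$. That level costs $\preceq\tau/\omega^2$, with $\tau$ and $\omega$ taken at level $n$. Note that $\omega=1$ for $n\le j_*$, and that $\omega$ decreases geometrically afterwards while $\ell$ stays at $j_*$. The conditional expected time is therefore

$$\preceq1+\frac1v\sum_{n\ge0}\omega\tau\Theta_\ell\lesssim1+\frac1v\sum_{0\le\ell\le j_*}2^\ell\Theta_\ell. \tag{17}$$

We now return to the original units, in which

$$v=\kappa(s),\qquad\rho_1=s^2\rho(s),\qquad Q(\tau)=e^{-\delta(H(2^\ell s)-H(s))}.$$

From here on, $\beta$ is defined with the original $\kappa$. Integrate (17) against the density $\kappa(s)e^{-H(s)}/s$. By (4), the constant term and the terms $v/\tau^2$ in (10) contribute $\lesssim1$, and $(2+\kappa(s))^Ce^{-(1-\delta)H(s)}\lesssim1$. It remains to bound

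$$\sum_{\ell\ge0}\int_{\{s:\,\ell\le j_*(s)\}}e^{-\delta H(2^\ell s)}\left(s^2\rho(s)+\sum_{j=0}^\ell(2^{j-\ell}+\beta_\ell)\,2^jB_j\right)\frac{ds}s. \tag{18}$$

For $\ell=0$, the expression in parentheses is $\lesssim\kappa(s)$, and the integral is $\lesssim1$. For $\ell\ge1$, the domain of integration is contained in the interval $I_\ell=\{s:\kappa(2^\ell s)\le4K\}$.

*Averaging the local masses.* Set $\xi_\ell(s)=1/s+m(s)-m(2^\ell s)$. Let $p$ be an integer power of two. For $s\in[p,2p]$ with $\ell\le j_*(s)$, (9) gives

$$B_j\lesssim p^2\int\left((1+2^jp\,|\xi_\ell(s)-y|)^{-2}+4^{-j}\right)e^{-py}R(dy).$$

If $2^\ell\ge8K$, then on $I_\ell$,

$$s^2\xi_\ell'(s)=-1-\kappa(s)+2^{-\ell}\kappa(2^\ell s)\le-\frac12.$$

A change of variables now shows that, for every $y$,

$$\int_{[p,2p]\cap I_\ell}(1+2^jp\,|\xi_\ell(s)-y|)^{-2}\,\frac{ds}s\lesssim2^{-j}.$$

If $2^\ell<8K$, this is trivial. So the integral of $2^jB_j$ with respect to $ds/s$, over the part of the domain in $[p,2p]$, is $\lesssim p^2\rho(p)$. On that interval we also have

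$$\sum_{j=0}^\ell(2^{j-\ell}+\beta_\ell)\lesssim1+\ell\,\beta(2^\ell p).$$

Put $u=2^\ell p$, and let $\mathcal U$ be the set of integer powers of two with $\kappa(u)\le4K$. The terms $\ell\ge1$ of (18) add up to at most a constant times

$$\sum_{u\in\mathcal U}e^{-\delta H(u)}\sum_{\ell\ge1}(1+\ell\beta(u))\,(2^{-\ell}u)^2\rho(2^{-\ell}u). \tag{19}$$

*Summing over the scales.* Since $\kappa'(s)=s\rho(s)$ and $\rho$ is nonincreasing, $p^2\rho(p)\lesssim\kappa(p)-\kappa(p/2)$. By telescoping,

$$\sum_{\ell\ge1}(2^{-\ell}u)^2\rho(2^{-\ell}u)\lesssim\kappa(u),\qquad\sum_{\ell\ge1}\ell\,(2^{-\ell}u)^2\rho(2^{-\ell}u)\lesssim\sum_{i\ge1}\kappa(2^{-i}u)\lesssim H(u).$$

On $\mathcal U$ we have $\kappa\lesssim\beta$. Thus (19) is

$$\lesssim\sum_{u\in\mathcal U}\beta(u)e^{-\delta H(u)/2}\lesssim\sum_{i\ge0}2^{-i/2}\sum_{u\in\mathcal U}\min(1,\kappa(2^iu))\,e^{-\delta H(u)/2}.$$

For fixed $i$, at most $i$ elements $u\in\mathcal U$ have $2^iu\notin\mathcal U$. For all others, $H(2^iu)-H(u)\le4Ki\log2$, so that $e^{-\delta H(u)/2}\le2^{i/4}e^{-\delta H(2^iu)/2}$. By (4), the inner sum is at most

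$$i+2^{i/4}\sum_{u\in\mathcal U}\kappa(u)e^{-\delta H(u)/2}\lesssim i+2^{i/4}\int_0^\infty\kappa(s)e^{-\delta H(s)/2}\frac{ds}s=i+\frac{2^{1+i/4}}\delta.$$

This is summable against $2^{-i/2}$. $\square$

REMARK 1. Every self-decomposable random variable on the real line is the difference of two independent random variables, each of which is constant or has a law in $\mathcal L_+$. Theorem 3 therefore covers it whenever the two exponents are given separately, as they are for the CGMY and bilateral gamma laws. $\square$

## Exponential tilting

The tilted variable $X_\lambda$ has exponent $\Phi(\lambda+s)-\Phi(\lambda)$, so one black box serves all $\lambda\ge0$. For uniform speed we need only a good initial guess.

THEOREM 4. *(i) Fix a law in $\mathcal L_+$ with $\mathbf E\{|X|^\epsilon\}<\infty$ for some $\epsilon>0$. Take $s_0\equiv1$ if $\lambda\le1$, and $s_0\equiv\lambda/\sqrt{1+\kappa(\lambda)}$ if $\lambda>1$. The expected time needed to generate $X_\lambda$ is bounded uniformly in $\lambda\ge0$.*

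*(ii) For the laws with $\Phi''(s)=-\theta(\lambda+s)^{\alpha-2}$, where $0\le\alpha\le2$, $\theta>0$, $\lambda\ge0$ and $\alpha+\lambda>0$, there is an elementary guess $s_0$ for which the expected time is bounded by an absolute constant.*

Part (ii) covers the gamma and normal laws and the totally right-skewed stable and tempered stable laws of all indices. The case $0<\alpha<1$ is the family of Devroye (2009).

PROOF. (i) For $X_\lambda$, the role of $\kappa$ is played by $\kappa_\lambda(s)=s^2\kappa(\lambda+s)/(\lambda+s)^2$. In both cases,

$$\kappa_\lambda(s_0)\ge\vartheta\stackrel{\rm def}{=}\frac{\kappa(1)}{4+4\kappa(1)},$$

so $\mathbf P\{S>us_0\}\le u^{-\vartheta}$ for $u\ge1$.

Now let $u\le1$. If $\lambda>1$, then $\kappa_\lambda(s)\le(s/s_0)^2$, and $\mathbf P\{S<us_0\}\le u^2/2$. If $\lambda\le1$, then $\kappa_\lambda\le\kappa$, and

$$\mathbf P\{S<u\}\le H(u)=\frac{\sigma^2u^2}2+\int\eta(uy)\frac{k(y)}y\,dy=O\left(u^{\min(\epsilon,2)}\right).$$

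Here we used that the moment condition implies $\int_1^\infty y^{\epsilon-1}k(y)\,dy<\infty$ (Sato, 1999, Theorem 25.3). Thus $\mathcal S$ is bounded uniformly in $\lambda$.

(ii) Let $\kappa_0(s)=\theta s^2\max(\lambda,s)^{\alpha-2}$ and $H_0(s)=\int_0^s\kappa_0(u)\,du/u$. The function $H_0$ has an elementary inverse on either side of $\lambda$. Take $s_0=H_0^{-1}(E)$.

With $w=\min(\lambda,s)/\max(\lambda,s)$, we have $\kappa=\kappa_0(1+w)^{\alpha-2}$. So $\kappa\ge\kappa_0/4$ and $0\le\kappa_0-\kappa\le2w\kappa_0$. As $\kappa_0$ is nondecreasing and $\int w\,ds/s\le2$, we get $0\le H_0-H\le4\kappa_0$. Hence

$$H(s_0)\le E\le H(s_0)+16\kappa(s_0)\le H(e^{16}s_0),$$

and $\mathcal S\le\log18$. $\square$

## A lower bound for monotone Lévy densities

One might hope that monotonicity of the Lévy density would suffice in Theorem 3. Let $\mathcal M$ be the class of compound Poisson laws whose Lévy density on $(0,\infty)$ is nonincreasing, lies between $1/2$ and $8$ on $(0,1]$, and vanishes beyond $3$. There is no scale to search for in this class. We count only calls to the black box, and allow the algorithm's decisions to be arbitrary measurable functions of a random seed and the answers received.

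THEOREM 5. *If an algorithm halts almost surely and is exact for every law in $\mathcal M$, then its expected number of calls is unbounded on $\mathcal M$.*

The proof hides a Riesz product under Gaussian noise. It uses the standard treatment of adaptive information under a Gaussian prior (Traub, Wasilkowski and Woźniakowski, 1988). It also uses an inequality of Borwein and Erdélyi (1996): if $\phi(x)=a_0+\sum_{i=1}^Ma_ie^{\lambda_ix}$ has real coefficients and exponents, then for all $h>0$,

$$|\phi'(x)|\le\frac{2M-1}h\sup_{[x-h,x+h]}|\phi|. \tag{20}$$

PROOF. Let $b$ be the probability density on $[1,2]$ proportional to $\exp(-1/((x-1)(2-x)))$. It satisfies $|b^{(i)}|\le(Ci)^{2i}$ for $i\ge1$. Let $j_0$ be a large absolute constant and let $j_1>j_0$. Take a standard Brownian motion $B$ on $[0,3]$ and independent fair signs $\epsilon_j$, and set

$$p(x)=1+B(x)+b(x)\prod_{j=j_0}^{j_1}(1+\epsilon_j\cos4^jx),\qquad\Phi(z)=\int_0^3\left(x-\frac{1-e^{-zx}}z\right)p(x)\,dx.$$

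The frequencies that arise on expanding the product are distinct integers, and their coefficients are at most one in modulus. Since $\hat b$ decays rapidly, the integral of $b$ times the product, or times any subproduct, lies in $[1/2,3/2]$ for large $j_0$.

Define the weight $w(B)=\max(0,1-\sup|B|)$, which has positive mean. When $w(B)>0$, $\Phi$ is the exponent of a law in $\mathcal M$, with Lévy density $\int_y^3p$. We extend the rules of the algorithm arbitrarily, but measurably, to all answers. Let $\mathcal N$ be its number of calls and $X$ its output.

Fix $j\in[j_0,j_1]$ and all signs except $\epsilon_j$. Put $\lambda=4^j$ and $n=n_j=\lfloor\lambda/(C_1j)\rfloor$, with $C_1$ a large absolute constant. Changing $\epsilon_j$ from $-1$ to $1$ adds $2\Delta$ to $p$, where

$$\Delta(x)=b(x)\cos(\lambda x)\prod_{i\ne j}(1+\epsilon_i\cos4^ix).$$

All frequencies of the trigonometric factor are at least $\lambda/2$ in modulus.

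*The change is nearly invisible to $n$ fixed calls.* A linear combination of the answers to $n$ calls has the form $\int Pp$. Its noise term $\int PB$ has variance $\|P_1\|_2^2$, where $P_1(x)=\int_x^3P$. The function $P_1$ is a limit of exponential sums with $M=4n+2$, so (20) applies to it and to its derivatives.

Let $D(x)$ be the distance from $x$ to $\{0,3\}$, and let $x_0$ maximize $D|P_1|$ on $[0,3]$. By (20), $|P_1|\ge|P_1(x_0)|/2$ on an interval of length $\gtrsim D(x_0)/n$. Hence $|P_1|\lesssim\sqrt n\,\|P_1\|_2$ on $[1/2,5/2]$. Applying (20) $i$ times with $h=1/(2i)$ gives $|P_1^{(i)}|\lesssim(Cni)^i\sqrt n\,\|P_1\|_2$ on $[1,2]$.

Take $\nu=5j$. By Leibniz's rule, if $C_1$ and then $j_0$ are large enough,

$$|(Pb)^{(\nu)}|\lesssim(Cn\nu+C\nu^2)^{\nu+1}\sqrt n\,\|P_1\|_2\le(\lambda/8)^{\nu+1}\sqrt\lambda\,\|P_1\|_2.$$

Integrating by parts $\nu$ times at each frequency and summing,

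$$\left|\int P\Delta\right|\lesssim(\lambda/2)^{1-\nu}(\lambda/8)^{\nu+1}\sqrt\lambda\,\|P_1\|_2\le\lambda^{-2}\|P_1\|_2.$$

By the Riesz representation theorem, there is therefore a function $h$ with $h(0)=0$, with $h'$ in the span of the functions $P_1$, and with $\|h'\|_2\lesssim\lambda^{-2}$, such that $\int Ph=\int P\Delta$ for all these $P$.

*The same holds for $n$ adaptive calls.* Fix the seed, and pad the calls so that exactly $n$ distinct points are used. Orthonormalize the answers successively. Given its predecessors, each is normal with variance one. Its means under the two signs differ, and along any sequence of answers the squares of these differences add up to $4\|h'\|_2^2\lesssim\lambda^{-4}$. By the chain rule for relative entropy and Pinsker's inequality, the two laws of the answers are within $C\lambda^{-2}$ in total variation.

Given the answers, the two conditional laws of $B$ are translates of each other by $2h$, and $\sup|h|\lesssim\lambda^{-2}$. Since $w$ is bounded and Lipschitz, we conclude after averaging over the seed that the two values of

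$$\mathbf E\left\{w(B)\sin(\lambda X)1_{[\mathcal N\le n]}\mid\epsilon_j=\pm1\right\} \tag{21}$$

differ by $\lesssim\lambda^{-2}$.

*The output must reflect the change.* Suppose $w(B)>0$, and let $\Phi_\pm$ be the two exponents. We have

$$\Phi(-i\lambda)=\int xp+\frac i\lambda\int(e^{i\lambda x}-1)p,$$

so $\Phi_-(-i\lambda)$ is within $O(1/\lambda)$ of a number in $[0,24]$. Write $2e^{i\lambda x}\cos\lambda x=1+e^{2i\lambda x}$. All frequencies of $e^{2i\lambda x}\prod_{i\ne j}(1+\epsilon_i\cos4^ix)$ are at least $\lambda/2$ in modulus. As $b$ is smooth,

$$\Phi_+(-i\lambda)-\Phi_-(-i\lambda)=\frac i\lambda\int b(x)\prod_{i\ne j}(1+\epsilon_i\cos4^ix)\,dx+O(\lambda^{-2}).$$

The integral lies in $[1/2,3/2]$. For large $j_0$ it follows that

$$\Im\left(e^{-\Phi_-(-i\lambda)}-e^{-\Phi_+(-i\lambda)}\right)\gtrsim\frac1\lambda.$$

By exactness, the two values of (21) without the indicator differ by $\gtrsim1/\lambda$. The discrepancy must come from the event $[\mathcal N>n]$. Averaging over all signs gives $\mathbf E\{w(B)1_{[\mathcal N>n_j]}\}\gtrsim4^{-j}$, and so

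$$\mathbf E\{w(B)\mathcal N\}\gtrsim\sum_{j=j_0+1}^{j_1}(n_j-n_{j-1})\,4^{-j}\gtrsim\sum_{j=j_0+1}^{j_1}\frac1j.$$

The left side is at most the supremum over $\mathcal M$ of the expected number of calls. Let $j_1\to\infty$. $\square$

REMARK 2. The proof uses in an essential way that the arguments are real. It says nothing about algorithms that may evaluate the characteristic function or the Lévy density. $\square$

## Appendix: the full algorithm

Recall that $\kappa(s)=-s^2\Phi''(s)$ and $H(s)=\Phi(s)-s\Phi'(s)$.

```
repeat generate E exponential
       find i with H(2^i) ≤ E < H(2^(i+1)), by doubling
           and bisection from ⌊log₂ s₀(E)⌋
       repeat generate U, U' uniformly on [0,1]
              set S ← 2^(i+U)
       until  U' κ(2^(i+1)) exp(−H(2^i)) ≤ κ(S) exp(−H(S))
       (note: H(S) is now exponential)

       set v ← κ(S)
       generate V uniformly on [0, 4v/(1+v)]
       set n ← −1
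       repeat set n ← n+1
              with the exponent u ↦ Φ(Su) − S u Φ'(S), compute
                  q̃_n from (8) and (16)
                  ε_n from (10) and Theorem 2
       until  |V − q̃_n| > ε_n
until  V < q̃_n
return Φ'(S) + 1/S
```
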